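# A Lower Bound Theorem for Vector Partitioning in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of partitioning $n$ vectors in $d$-space into $p$ parts, under a convex objective given by an oracle, is governed by the number of vertices of the *partition polytope*. For fixed $d$ and $p$ this number is $O(n^{d(p-1)-1})$, and an adaptive algorithm of Fukuda, Onn and Rosta is designed for instances where it is much smaller. We prove that, for fixed $d\geqslant4$ and $p\geqslant3$, *every* set in general position attains the worst-case order. So does every set of pairwise nonparallel vectors of which no hyperplane contains more than a sufficiently small constant fraction. This extends the Schläfli–Cover counting theorem, in order of magnitude, from two parts to any fixed number. In dimensions two and three the statement fails, and we determine the least order possible in general position. We also show that, unless P = NP, the shaped partition problem with variable $p$ and an explicit list of shapes has no output-polynomial algorithm, even for $d=1$.

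**Key words:** partition polytope, lower bound theorem, Davenport–Schinzel sequence, power diagram, output-sensitive

## 1. Vertex complexity and adaptive partitioning

Let $A$ be a set of $n$ nonzero vectors in $\mathbb R^d$. A *$p$-partition* $\pi=(\pi_1,\dots,\pi_p)$ distributes $A$ among $p$ labelled parts, some of which may be empty. Its matrix, and the *partition polytope* of $A$, are

$$A^\pi:=\Big[\sum_{a\in\pi_1}a,\dots,\sum_{a\in\pi_p}a\Big],\qquad \mathcal P_A^p:=\operatorname{conv}\{A^\pi:\pi\text{ a $p$-partition of }A\}\subset\mathbb R^{d\times p}.$$

**Vector Partition Problem:** Given $A$, $p$ and an evaluation oracle for a convex function $c$ on $\mathbb R^{d\times p}$, maximize $c(A^\pi)$ over the $p$-partitions $\pi$.

Write $v_p(A)$ for the number of vertices of $\mathcal P_A^p$. Evaluating $c$ at the vertices solves the problem, and in the worst case essentially all of these evaluations are needed [6]. The same number counts the labellings of $A$ that a linear classifier with $p$ classes can produce.

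For fixed $d$ and $p$, Onn and Schulman [11] proved that $v_p(A)=O(n^{d(p-1)-1})$ and solved the problem in that many operations. Aviran and Onn [2] found sets with $\Omega(n^{\lfloor(d-1)/2\rfloor p})$ vertices. Fukuda, Onn and Rosta [6] then gave an *adaptive* algorithm, whose running time is $v_p(A)$ times a polynomial in the input size. To measure what it can save, they asked how small $v_p(A)$ can be when $A$ is *free*, meaning that no vector of $A$ is a positive multiple of another. They exhibited free spanning sets with only $O(n^{p-1})$ vertices. In these sets all but $d-2$ of the vectors lie in one plane.

This leaves open whether anything can be saved on data that are not so degenerate. For two parts the answer is classical. Say that $A$ is in *general position* if $n\geqslant d$ and any $d$ of its vectors are linearly independent. The theorem of Schläfli and Cover [4] states that

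$$v_2(A)\leqslant 2\sum_{i=0}^{d-1}\binom{n-1}{i},\quad\text{with equality in general position.}\tag{1}$$

For more parts, repeated bisection gives $\Omega(n^{(d-1)(p-1)})$ vertices in general position. This is short of the upper bound by a factor $n^{p-2}$, and we know of no better estimate in the literature that applies to all such sets. Our main result closes the gap in dimension at least four, under a much weaker hypothesis.

THEOREM 1. *For every $d\geqslant4$ and $p\geqslant3$ there are $\varepsilon,\gamma>0$ with the following property. If $A$ is a free set of $n$ vectors in $\mathbb R^d$, and no linear hyperplane contains more than $\varepsilon n$ of them, then*

$$v_p(A)\geqslant\gamma\,n^{d(p-1)-1}.$$

Thus, in this range, a partition polytope of a free set can have few vertices only if a constant fraction of the data lies in a proper subspace, as in the example of [6]. On each of the other free sets, the algorithm of [11] already uses the least possible number of queries up to a constant factor.

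Appending a coordinate 1 gives an affine form. Fix $e\geqslant3$ and $p\geqslant3$, and take $n$ points in $\mathbb R^e$ with at most $\varepsilon n$ on any hyperplane. Then power diagrams with $p$ cells partition these points in $\Theta(n^{(e+1)(p-1)-1})$ ways. This covers large cubical grids, random samples from a density, and points on a twisted cubic alike.

The restriction on $d$ is necessary. Let $g_{p,d}(n)$ be the minimum of $v_p(A)$ over all $n$-sets in general position in $\mathbb R^d$.

THEOREM 2. *For fixed $p\geqslant3$ and $d\geqslant2$,*

$$g_{p,d}(n)=\begin{cases}\Theta(n^{p-1})&\text{if }d=2,\\ \Theta(n^{2p-2})&\text{if }d=3,\\ \Theta(n^{d(p-1)-1})&\text{if }d\geqslant4.\end{cases}$$

Our constants come from Ramsey numbers and are very small, so these are statements about large $n$. Corollary 4.3 gives a logarithmic version in which $p$ may grow with $n$.

The proof of Theorem 1 rests on a pattern of $d(p-1)-1$ independent ties between $p$ linear functions. We show that this pattern can be realized on *every* sequence of that many vectors whose maximal minors are all positive. The pattern is a Davenport–Schinzel word; such words were applied to partitions of the moment curve in [1, 2]. The closest earlier construction is that of Liu and Li [9]. In computing the Natarajan dimension of linear classifiers, they produce a special set of $d(p-1)-1$ vectors, each of which can be moved independently between two parts. Their vectors are chosen to suit the linear functions, whereas here the vectors are given and the functions must be found. To weaken general position we follow Beck's argument on the number of hyperplanes spanned by a point set [3]; see also [10].

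Our last result concerns the *shaped partition problem* [8], in which the shape $(|\pi_1|,\dots,|\pi_p|)$ must belong to a prescribed set. Its polytope is the convex hull of the admissible matrices $A^\pi$. Whether the adaptive algorithm extends to this problem was left open in [6]. For arbitrary sets of shapes the answer is negative.

THEOREM 3. *Let $p$ be variable and let the admissible shapes be listed in the input. Unless* P = NP, *no algorithm solves the shaped partition problem, or lists the vertices of its polytope, in time polynomial in the input size and the number of vertices. This holds even for $d=1$ and distinct numbers.*

Theorem 3 makes no claim about a single shape, or about shapes specified by lower and upper bounds.

Section 2 reduces the counting of vertices to the counting of ties. Section 3 constructs the pattern of ties. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5.

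## 2. Counting vertices by means of ties

We write $\pi(a)$ for the index of the part containing $a$, and $c_1,\dots,c_p$ for the columns of a matrix $C\in\mathbb R^{d\times p}$. Matrices carry the entrywise inner product, and $a\otimes e_i$ is the matrix with column $i$ equal to $a$ and all other columns zero. The *winners* of $C$ at $a$ are the indices $i$ maximizing $\langle c_i,a\rangle$. We say that $C$ *induces* $\pi$ if $\pi(a)$ is the only winner at each $a\in A$.

Adding one vector to all columns does not change the winners, so we may take $C$ in

$$W:=\{C\in\mathbb R^{d\times p}:c_1+\dots+c_p=0\}.$$

Put $M:=d(p-1)-1$, so that $\dim W=M+1$. The first lemma is standard; compare [6, Lemma 3.3].

LEMMA 2.1. *The number of induced $p$-partitions of $A$ equals $v_p(A)$.*

*Proof.* The sum $\langle C,A^\tau\rangle=\sum_a\langle c_{\tau(a)},a\rangle$ is largest exactly when $\tau$ selects a winner at every $a$. If all winners are unique, there is one maximizing partition. Its matrix is then a vertex, and belongs to no other partition. If $i\neq j$ both win at $a$, two maximizing matrices differ by $a\otimes(e_i-e_j)\neq0$, so $C$ does not expose a vertex. □

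The induced partition is constant on each region into which the hyperplanes orthogonal to the matrices $a\otimes(e_i-e_j)$ divide $W$. Applying (1) to these matrices recovers the upper bound of [11] in the form

$$v_p(A)\leqslant2\Big(n\binom p2\Big)^M.\tag{2}$$

LEMMA 2.2. **(a)** *If $A'\subseteq A$ then $v_p(A')\leqslant v_p(A)$.*

**(b)** *Suppose that $\langle u,\cdot\rangle$ is positive on $S$ and negative on $T$, where either set may be empty. If $\sigma$ is an induced $q$-partition of $S$ and $\tau$ is an induced $r$-partition of $T$, then $(\sigma,\tau)$ is an induced $(q+r)$-partition of $S\cup T$.*

*Proof.* For (a), a small generic perturbation of a matrix inducing a partition of $A'$ induces an extension of that partition to $A$. For (b), add a large multiple of $u$ to each column of a matrix inducing $\sigma$, and append the columns of a matrix inducing $\tau$. □

Call a nonzero $C\in W$, and the ray it generates, *pinned* by $A$ if there are $a_1,\dots,a_M\in A$ such that $C$ has exactly two winners $i_m,j_m$ at each $a_m$, and the matrices

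$$E_m:=a_m\otimes(e_{i_m}-e_{j_m}),\qquad m=1,\dots,M,$$

are linearly independent. These matrices span the orthogonal complement of $C$ in $W$. In particular there are only finitely many pinned rays. The next proof adapts the usual method of counting the cells of an arrangement by their lowest vertices.

LEMMA 2.3. *At most $2v_p(A)$ rays are pinned by $A$.*

*Proof.* Choose $U\in W$ having positive inner product with at least half of the pinned rays. Represent each of these rays by the matrix $C$ on it with $\langle U,C\rangle=1$, and fix matrices $E_m$ for it. Then $U,E_1,\dots,E_M$ is a basis of $W$. Choose one $G\in W$ that has no zero coordinate in any of these finitely many bases.

Fix $C$. After exchanging $i_m$ and $j_m$ where necessary,

$$G=\beta_0U+\sum_{m=1}^M\beta_mE_m,\qquad\beta_1,\dots,\beta_M>0.$$

By independence there is a generic $C'$, arbitrarily close to $C$, with $\langle C',E_m\rangle>0$ for all $m$. Let $\pi$ be the partition it induces. By closeness, $\pi(a)$ is a winner of $C$ at every $a$, and hence $\pi(a_m)=i_m$.

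Consider the set of $X\in W$ such that $\langle U,X\rangle=1$ and $\pi(a)$ is a winner of $X$ at every $a$. It contains $C$, and its members satisfy $\langle X,E_m\rangle\geqslant0$ for all $m$. So $\langle G,X\rangle\geqslant\beta_0$ on this set, with equality only at $X=C$. Therefore $\pi$ determines $C$, and Lemma 2.1 completes the proof. □

## 3. A rigid Davenport–Schinzel word

In this section $d\geqslant4$ and $p\geqslant3$. Define a word on the letters $1,\dots,p$ by

$$\omega^4:=(1\ 2)(1\ 3)\cdots(1\ p)\ (1\ p)(2\ p)\cdots(p-1\ \ p),$$

where the brackets are only for legibility. Obtain $\omega^{d+1}$ from $\omega^d$ by appending the *descending block* $p-1,\dots,2,1$ if $d$ is even, and the *ascending block* $2,3,\dots,p$ if $d$ is odd. Alternating blocks of this kind are a familiar device in the theory of Davenport–Schinzel sequences [12]. For example, if $p=3$ then $\omega^4=12131323$ and $\omega^5=1213132321$.

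The word $\omega=\omega^d$ has $d(p-1)$ letters, which we denote by $\omega_0,\dots,\omega_M$. For $1\leqslant m\leqslant M$, *step* $m$ is the passage from $\omega_{m-1}$ to $\omega_m$; these two letters are always different.

A *switch* of a pair of letters $\{i,j\}$ is a pair of positions $r<r'$ such that $\{\omega_r,\omega_{r'}\}=\{i,j\}$ and neither letter occurs between them. It *covers* the steps $r+1,\dots,r'$. Different switches of $\{i,j\}$ cover disjoint intervals of steps. A step covered by none of them is *idle* for $\{i,j\}$.

LEMMA 3.1. **(a)** *Every pair of letters has exactly $d-1$ switches.*

**(b)** *If $k\in\{1,p\}$ and $i\neq k$, then $k\,i\,k$ occurs as three consecutive letters of $\omega$. Its two steps are idle for $\{j,k\}$ whenever $j\notin\{i,k\}$.*

**(c)** *If $j\notin\{\omega_{m-1},\omega_m\}$, then step $m$ is idle for $\{j,k\}$ for some $k\in\{\omega_{m-1},\omega_m\}$.*

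**(d)** *If $1<j<p$, some step from $j$ to $p$ is idle for $\{1,j\}$.*

*Proof.* (a) Let $i<j$. Deleting all other letters from $\omega^4$ and merging repetitions leaves $i\,j\,i\,j$. The last occurrences of the letters in $\omega^d$ come in increasing order if $d$ is even, and in decreasing order if $d$ is odd. So each new block adds exactly one switch.

(b) These triples occur in $\omega^4$, and the second assertion follows from the definition.

(c) Each step of $\omega^4$ lies in one of the triples of (b). Next consider a step from $k+1$ to a letter $k$ of a descending block. If $j<k$, the most recent letter from $\{j,k\}$ before the step is $k$, so the step is idle for $\{j,k\}$. If $j>k+1$, the next letter from $\{j,k+1\}$ after the step, if any, is $k+1$, so the step is idle for $\{j,k+1\}$. Ascending blocks are treated in the same way with the order of the letters reversed.

(d) Take the step from $j$ to $p$ in the second half of $\omega^4$. The next letter from $\{1,j\}$, if any, is the $j$ of the first descending block. □

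A sequence of at least $d$ vectors in $\mathbb R^d$ is *alternating* if the determinants of all its $d$-term subsequences are nonzero and have the same sign. It is *positive* if this sign is positive. We say that $C\in W$ *fits* the sequence $(a_1,\dots,a_M)$ if, for every $m$, both $\omega_{m-1}$ and $\omega_m$ are winners of $C$ at $a_m$. It fits *strictly* if there are no other winners. From now on

$$E_m:=a_m\otimes(e_{\omega_{m-1}}-e_{\omega_m}).$$

The key property of $\omega$ is that a nonzero fitting matrix cannot degenerate in any way.

LEMMA 3.2. *Suppose that a nonzero $C\in W$ fits an alternating sequence. Then the columns of $C$ are distinct, $C$ fits strictly, and $E_1,\dots,E_M$ are linearly independent.*

*Proof.* We first show that

$$\text{if step $m$ is idle for $\{i,j\}$ and $\langle c_i,a_m\rangle=\langle c_j,a_m\rangle$, then $c_i=c_j$.}\tag{3}$$

Let $\varphi:=\langle c_i-c_j,\cdot\rangle$, and consider a switch $r<r'$ of $\{i,j\}$. One of the two letters wins at $a_{r+1}$ and the other wins at $a_{r'}$. Hence $\varphi$ vanishes at some convex combination of $a_{r+1}$ and $a_{r'}$. The $d-1$ switches and the vector $a_m$ thus supply $d$ zeros of $\varphi$, which are convex combinations taken from $d$ disjoint intervals of the sequence. List these zeros in the order of their intervals. By multilinearity, their determinant is a convex combination of nonzero determinants of one sign. So they form a basis, and $\varphi=0$. This proves (3).

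Now suppose that $c_i=c_j$ for some $i\neq j$. We claim that $c_k=c_j$ for $k=1$ and $k=p$. This is clear if $k\in\{i,j\}$. Otherwise take a step $m$ of the triple $k\,i\,k$. Then $\langle c_k,a_m\rangle=\langle c_i,a_m\rangle=\langle c_j,a_m\rangle$, and the claim follows from Lemma 3.1(b) and (3). Thus $c_1=c_p$.

For $1<l<p$, Lemma 3.1(d) gives a step $m$ from $l$ to $p$ that is idle for $\{1,l\}$. There $\langle c_l,a_m\rangle=\langle c_p,a_m\rangle=\langle c_1,a_m\rangle$, so $c_l=c_1$ by (3). All columns are now equal, which forces $C=0$. This contradiction shows that the columns are distinct.

If a third letter $j$ won at some $a_m$, then Lemma 3.1(c) and (3) would make two columns equal. So $C$ fits strictly.

Finally, let $Z$ be the orthogonal complement of $E_1,\dots,E_M$ in $W$. The nonzero fitting matrices form a nonempty closed subset of $Z\setminus\{0\}$. This subset is also open, because all its members fit strictly. It omits $-C$, because $C$ fits strictly and $p\geqslant3$. Hence $Z\setminus\{0\}$ is disconnected, and $\dim Z=1$. As $\dim W=M+1$, the $E_m$ are independent. □

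We next construct a fitting matrix for one particular sequence, and then move the sequence continuously.

LEMMA 3.3. *Some positive sequence $(a_1,\dots,a_M)$ is fitted by a nonzero matrix.*

*Proof.* Say that real polynomials $f_1,\dots,f_p$ of degree less than $d$ *spell* $\omega^d$ if there are $s_0<\dots<s_M$ such that $f_{\omega_m}$ is strictly the largest of them at each $s_m$. In that case $f_i-f_j$ has a root in the interval $(s_r,s_{r'})$ for each of the $d-1$ switches $r<r'$ of $\{i,j\}$. By the degree bound,

$$f_i-f_j\text{ has no roots outside these intervals.}\tag{4}$$

We construct such polynomials by induction on $d$.

Let $d=4$. For $1<j<p$ put $\alpha:=j(t+p-j)/p$ and $\beta:=(p-j)(t-j)/p$. Since $\alpha+\beta=t$, the cubic $h_j:=\alpha^2(t+2\beta)$ satisfies

$$t^3-h_j=\beta^2(t+2\alpha).$$

We have $\beta<0$ for $t\leqslant0$, and $\alpha>0$ for $t\geqslant0$. Therefore $h_j(t)\leqslant\max\{0,t^3\}$, with equality exactly at $t=j-p$ and $t=j$. Set

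$$f_1:=0,\qquad f_j:=h_j+\eta\quad(1<j<p),\qquad f_p:=t^3-4\eta^2t.$$

For small $\eta>0$ these polynomials spell $\omega^4$ at the points

$$\tfrac32-p,\ 2-p,\ \tfrac52-p,\ \dots,\ -\tfrac12,\quad-\eta,\ \eta,\quad\tfrac32,\ 2,\ \tfrac52,\ \dots,\ p-\tfrac12.$$

Indeed, $f_j$ is largest at $j-p$ and at $j$. At the other points of the first group $f_1$ is largest, and at the other points of the last group $f_p$ is largest. At $-\eta$ and $\eta$ the largest are $f_p$ and $f_1$ respectively, because $h_j(0)<0$.

Now suppose that $f_1,\dots,f_p$ spell $\omega^d$. Fix $\tau>s_M$ and put $y_i:=f_i(\tau)$. By (4), $y_i>y_j$ whenever the last occurrence of $i$ comes after that of $j$. Define

$$\tilde f_i(t):=(\tau-t)f_i(t)-\tfrac12\eta y_i^2.$$

For small $\eta>0$, the index of the largest polynomial at each $s_m$ is unchanged. Moreover

$$\tilde f_i(\tau-\eta y_k)=\tfrac12\eta\big(y_k^2-(y_i-y_k)^2\big)+O(\eta^2),$$

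so $\tilde f_k$ is strictly the largest at $\tau-\eta y_k$. Read from left to right, these $p$ new points carry the last letter of $\omega^d$ followed by the next block. Omitting the first of them, we see that the $\tilde f_i$ spell $\omega^{d+1}$. This completes the induction.

Given polynomials spelling $\omega^d$, choose $t_m\in(s_{m-1},s_m)$ at which $f_{\omega_{m-1}}=f_{\omega_m}$. For any third letter $j$, take $k$ as in Lemma 3.1(c). The difference $f_k-f_j$ is positive at one end of $[s_{m-1},s_m]$, and by (4) it has no root in that interval. So it is positive at $t_m$.

The vectors $a_m:=(1,t_m,\dots,t_m^{d-1})$ form a positive sequence, by Vandermonde's formula. Let the columns of $C$ be the coefficient vectors of the $f_i$, with their mean subtracted. Then $C$ fits this sequence strictly, and in particular $C\neq0$. □

The following fact about totally positive matrices is well known. We include its short proof.

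LEMMA 3.4. *For $m\geqslant d$, the set $\mathcal A_m$ of positive sequences of length $m$ in $\mathbb R^d$ is connected.*

*Proof.* The set $\mathcal A_d$ is the connected group of matrices with positive determinant. Deleting the last vector is a continuous open map $\mathcal A_{m+1}\to\mathcal A_m$ with convex fibres. By induction it suffices to show that this map is onto.

Given $(a_1,\dots,a_m)\in\mathcal A_m$, let $a:=\sum_{k=0}^{d-1}(-\eta)^ka_{m-k}$. For a $(d-1)$-subset $I$ of the indices, let $a_I$ be the corresponding subsequence, and let $k\geqslant0$ be least with $m-k\notin I$. Then

$$\det(a_I,a)=\eta^k\det(a_{I\cup\{m-k\}})+O(\eta^{k+1}).$$

For small $\eta>0$ all these determinants are positive, so $a$ may be appended. □

THEOREM 3.5. *Let $d\geqslant4$ and $p\geqslant3$. Every alternating sequence $(a_1,\dots,a_M)$ in $\mathbb R^d$ is fitted strictly by a matrix with distinct columns, and its matrices $E_1,\dots,E_M$ are linearly independent.*

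*Proof.* After a reflection of $\mathbb R^d$ we may assume that the sequence is positive. Let $\mathcal F\subseteq\mathcal A_M$ consist of the sequences fitted by a matrix of norm one. It is nonempty by Lemma 3.3. It is closed in $\mathcal A_M$, since the unit sphere of $W$ is compact.

It is also open. At a sequence in $\mathcal F$ the $E_m$ are independent, by Lemma 3.2. So the fitting matrix extends to a unit normal of their span that depends continuously on the sequence nearby. The strict inequalities given by Lemma 3.2 persist, and this normal continues to fit.

By Lemma 3.4, $\mathcal F=\mathcal A_M$. The remaining assertions follow from Lemma 3.2. □

## 4. The lower bound theorem

By Theorem 3.5, each alternating sequence of length $M$ drawn from $A$ pins a ray. We now show that there are many such sequences and that they pin many different rays. The first step is a standard application of Ramsey's theorem.

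LEMMA 4.1. *For $M\geqslant d$ there are $\varepsilon_0,\delta>0$ such that the following holds. If no linear hyperplane contains more than $\varepsilon_0n$ vectors of an $n$-set $A\subset\mathbb R^d$, then at least $\delta n^M$ sequences of $M$ vectors of $A$ are alternating.*

*Proof.* Choose $R$ so that every two-colouring of the $d$-subsets of an $R$-set has a monochromatic $M$-subset. Put $\varepsilon_0:=1/\big(2d\binom Rd\big)$, and draw $R$ vectors from $A$ independently and uniformly.

Any given $d$ of the draws are linearly dependent with probability at most $d\varepsilon_0$. So with probability at least $1/2$ all the determinants are nonzero. Colouring by their signs then yields an alternating subsequence of length $M$. Each of the $\binom RM$ subsequences is uniformly distributed, so we may take $\delta:=1/\big(2\binom RM\big)$. □

For the second step we use the Szemerédi–Trotter theorem [13]. There is an absolute constant $\kappa$ such that, for any set of at most $N$ points in the real plane and any $k\geqslant2$, at most $\kappa(N^2/k^3+N/k)$ lines contain $k$ or more of the points. By generic projection this holds in every real projective space. Let $J\geqslant2$, and sum over the values $k=J,2J,4J,\dots$ not exceeding $\varepsilon N$. We find that at most

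$$8\kappa\,(1/J+\varepsilon)\,N^2\tag{5}$$

ordered pairs of the points span a line containing more than $J$, but at most $\varepsilon N$, of them. The next lemma is the form of Beck's theorem that we need.

LEMMA 4.2. *For every $r\geqslant1$ and $\eta>0$ there are $K$ and $\varepsilon>0$ with the following property. Let $B$ be a set of $N$ nonzero, pairwise nonparallel vectors in a real vector space. Then at most $\eta N^r$ linearly independent $r$-tuples from $B$ span a subspace containing more than $K$, but at most $\varepsilon N$, members of $B$.*

*Proof.* Call such tuples *bad*. For $r=1$ take $K=1$. For $r\geqslant2$, let $K_1,\varepsilon_1$ be the constants for $r-1$ and $\eta/4$. Choose $J\geqslant2$ and $\varepsilon\leqslant\varepsilon_1$, and then $K>K_1$, so that

$$8\kappa K_1^2(1/J+\varepsilon)\leqslant\eta/4,\qquad K_1J/(K-K_1)\leqslant\eta/4.$$

For a bad tuple $(b_1,\dots,b_r)$ let $V:=\operatorname{lin}(b_1,\dots,b_{r-2})$. Call $b\in B\setminus V$ *light* if $\operatorname{lin}(V,b)$ contains at most $K_1$ members of $B$. By induction, there are at most $\eta N^r/2$ bad tuples in which $b_{r-1}$ or $b_r$ is not light.

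To count the others, fix $b_1,\dots,b_{r-2}$. The light vectors define a point set $P$ in the projective space of the quotient by $V$, each point coming from at most $K_1$ vectors. The pair $(b_{r-1},b_r)$ determines a line with at most $\varepsilon N$ points of $P$. By (5), this line has more than $J$ points of $P$ for at most $\eta N^2/4$ pairs.

For each remaining pair, more than $K-K_1$ vectors $b\in B$ lie in $\operatorname{lin}(V,b_{r-1},b_r)$ but not in $\operatorname{lin}(V,b_{r-1})$. On the other hand, $b_{r-1}$ and $b$ determine the line, and so leave at most $K_1J$ choices for $b_r$. Counting the triples $(b_{r-1},b_r,b)$ shows that at most $K_1JN^2/(K-K_1)\leqslant\eta N^2/4$ pairs remain. Summing over $b_1,\dots,b_{r-2}$ gives the lemma. □

*Proof of Theorem 1.* A line through the origin contains at most two vectors of a free set. Keep one vector on each such line. This retains at least half of $A$, so by Lemma 2.2(a), and at the cost of changing the constants, we may assume that the vectors of $A$ are pairwise nonparallel. Then

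$$B:=\{a\otimes(e_i-e_j):a\in A,\ i<j\}\subset W$$

consists of $N=n\binom p2$ pairwise nonparallel matrices.

Take $\varepsilon_0,\delta$ from Lemma 4.1. Take $K,\varepsilon$ from Lemma 4.2 with $r=M$ and $\eta=\frac12\delta\binom p2^{-M}$, and decrease $\varepsilon$ if necessary so that $\varepsilon\leqslant\varepsilon_0$.

There are at least $\delta n^M$ alternating sequences of length $M$ in $A$. By Theorem 3.5, each gives a pinned matrix $C$ with distinct columns. It also gives, after adjusting signs, an independent tuple $(E_1,\dots,E_M)$ from $B$ that spans $C^\perp\cap W$. Different sequences give different tuples.

A matrix $a\otimes(e_i-e_j)$ lies in $C^\perp$ exactly when $a$ is orthogonal to $c_i-c_j$. Since $c_i\neq c_j$, this holds for at most $\varepsilon n$ vectors $a$ for each pair $i<j$. So $C^\perp$ contains at most $\varepsilon N$ members of $B$.

By Lemma 4.2, at least $\delta n^M/2$ of our tuples therefore span a subspace with at most $K$ members of $B$. Each such subspace arises from at most $K^M$ tuples. Hence $A$ pins at least $\delta n^M/(2K^M)$ rays, and Lemma 2.3 gives

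$$v_p(A)\geqslant\frac{\delta}{4K^M}\,n^M.\qquad\square$$

*Proof of Theorem 2.* In general position a hyperplane contains at most $d-1$ vectors. So the case $d\geqslant4$ follows from Theorem 1 and (2).

Let $d\in\{2,3\}$. By (1) and symmetry, a set in general position has at least $\binom{n-1}{d-1}$ induced 2-partitions whose second part has at least $n/2$ elements. Refining that part by Lemma 2.2 gives

$$g_{p,d}(n)\geqslant\binom{n-1}{d-1}\,g_{p-1,d}(\lceil n/2\rceil).$$

Starting from $g_{1,d}=1$, we obtain $g_{p,d}(n)=\Omega(n^{(d-1)(p-1)})$.

For the upper bound we use the moment curve, as in [1, 2]. Take the vectors $(1,t,\dots,t^{d-1})$ for $t=1,\dots,n$. Read the labels of an induced partition in order and merge repetitions. A nonzero polynomial of degree less than $d$ has at most $d-1$ roots, so each pair of letters has at most $d-1$ switches in the resulting word. By [5], such a word has length at most $p$ if $d=2$, and at most $2p-1$ if $d=3$. The partition is determined by the word and by the at most $(d-1)(p-1)$ places where the label changes. This leaves $O(n^{(d-1)(p-1)})$ possibilities. □

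The exponent remains asymptotically correct when the number of parts grows slowly.

COROLLARY 4.3. *Fix $d\geqslant4$, and let $p=p(n)$ satisfy $3\leqslant p\leqslant n^{o(1)}$. For any $n$-sets $A_n$ in general position in $\mathbb R^d$,*

$$\log v_p(A_n)=(1+o(1))\,(d(p-1)-1)\log n.$$

*Proof.* The upper bound follows from (2). For the lower bound we may pass to a subsequence on which $p$ is constant or tends to infinity. The first case is Theorem 2.

In the second case fix $q\geqslant3$ and put $m:=\lfloor p/q\rfloor$. Choose $u$ with $\langle u,a\rangle>0$ for at least half of the vectors. Sort these vectors by $\langle u',a\rangle/\langle u,a\rangle$ for a generic $u'$, and form $m$ consecutive groups of size $\lfloor n/(2m)\rfloor$. By Lemma 2.2(b), any induced $q$-partitions of the groups combine, together with $p-mq$ empty parts, into an induced $p$-partition of their union. Hence

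$$\log v_p(A_n)\geqslant m\log g_{q,d}\big(\lfloor n/(2m)\rfloor\big)=(1+o(1))\,\frac pq\,(d(q-1)-1)\log n.$$

Since $q$ can be taken arbitrarily large, the result follows. □

## 5. Hardness of adaptive shaped partitioning

We reduce from the *balanced biclique problem*, which is NP-complete [7, Problem GT24]. Its input is a graph $H$ on $\{1,\dots,h\}$ and an integer $1\leqslant r\leqslant h$. It asks whether there are disjoint $r$-sets $X,Y$ of nodes with every node of $X$ adjacent to every node of $Y$.

In our instance, all shapes but one have just two nonempty parts, and together they generate a polytope $Q$ with few vertices. The remaining shape reaches outside $Q$ exactly when a biclique exists.

*Proof of Theorem 3.* Put $p:=h+1$ and $\eta:=1/(4h)$, and add an isolated node $p$ to $H$.

Choose $r$ distinct *large* rationals in $[1,1+\eta]$; their sum is at most $r+\frac14$. Then add distinct *small* rationals from $[\eta/2,\eta]$, one at a time, until the total $\Sigma$ is at least $2r-\frac12$. This takes between $h$ and $16rh$ small numbers, and

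$$2r-\tfrac12\leqslant\Sigma<2r.$$

All the numbers can be chosen with polynomial encoding length. Let $A\subset\mathbb R$ consist of these numbers and their negatives, and let $n:=|A|$. The admissible shapes are the following:

- the shape $(1,\dots,1,n-h)$;
- for each pair $i<j$ of nonadjacent nodes, the shape with $n/2$ elements in each of the parts $i,j$ and none elsewhere.

Since $A$ has sum zero, we may delete the last coordinate of $A^\pi$ and work in $\mathbb R^h$, with the convention $e_p:=0$. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of the *generators* $\pm(e_i-e_j)$, where $i,j$ are nonadjacent. The generators include $\pm e_1,\dots,\pm e_h$, so $\|x\|\leqslant\|x\|_1$.

A partition whose shape belongs to the pair $i,j$ has vector $t(e_i-e_j)$ with $|t|\leqslant\Sigma$, and both extremes occur. So the shapes of the second kind generate the polytope $Q:=\{x:\|x\|\leqslant\Sigma\}$, which has at most $p(p-1)$ vertices.

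Suppose first that there is no biclique. Let $x$ be the vector of a partition of shape $(1,\dots,1,n-h)$. Let $X$ and $Y$ be the sets of those parts among the first $h$ that hold a large number and the negative of a large number, respectively. Then $|X|,|Y|\leqslant r$, and the indicator vectors satisfy

$$\|x-(\mathbf 1_X-\mathbf 1_Y)\|_1\leqslant h\eta=\tfrac14.$$

Either $|X|+|Y|\leqslant2r-1$, or some $i\in X$ and $j\in Y$ are nonadjacent. In both cases $\mathbf 1_X-\mathbf 1_Y$ is a sum of at most $2r-1$ generators. Thus $\|x\|\leqslant2r-\frac34<\Sigma$, and the shaped partition polytope equals $Q$.

Suppose next that $X,Y$ form a biclique. Then $y:=\mathbf 1_X-\mathbf 1_Y$ has inner product at most 1 with every generator. Take a partition of shape $(1,\dots,1,n-h)$ that places the large numbers in the parts of $X$ and their negatives in the parts of $Y$. Its vector $x$ satisfies $\|x\|\geqslant\langle y,x\rangle\geqslant2r>\Sigma$.

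Now take $c:=\|\cdot\|$, which is convex and can be evaluated in polynomial time by linear programming. Suppose that an algorithm as in the theorem exists. Run it for the polynomial number of steps that it is allowed when there are at most $p(p-1)$ vertices. If it has not stopped, the polytope is not $Q$, so a biclique exists. If it has stopped, its output gives the maximum of $c$ over the polytope, and a biclique exists exactly when this maximum exceeds $\Sigma$. In either case the balanced biclique problem has been decided in polynomial time, so P = NP. □
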